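\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\begin{center}
{\bf \Large The LBFGS Quasi-Newtonian Method Can Fail\\ on the Lennard-Jones Potential Energy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
LBFGS is a standard energy minimizer in molecular mechanics. The known examples of its failure use objective functions built for that purpose. This paper proves that it can fail on the Lennard-Jones energy of identical atoms. For every memory $m\geq 1$, every number of atoms $N\geq 156m+1020$ and every sufficiently large first step-size, there is an initial configuration from which LBFGS, with its usual scaling and in exact arithmetic, behaves as follows. All later step-sizes equal one, every step satisfies the strong Wolfe conditions with constants $10^{-3}$ and $0.9$, and the iterates approach a finite cycle of configurations, none of which is stationary. A safeguard is therefore needed to guarantee convergence on this energy. We also prove that a simple one suffices. If the angle between the search direction and the force stays uniformly below a right angle, then Wolfe steps converge to a stationary configuration from every collision-free start, and no atom escapes to infinity.
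\end{abstract}

\noindent {\bf Highlights:}
$\blacktriangleright$ Nonconvergence of LBFGS on the unaltered 12--6 energy, from specially chosen starts.
$\blacktriangleright$ Every memory size, with a number of atoms linear in the memory.
$\blacktriangleright$ Unit step-sizes, acceptable to the usual line search, after one long first step.
$\blacktriangleright$ Convergence under an angle safeguard, with no assumption on level sets or Hessians.

\section{Introduction}
A molecular model is relaxed by minimizing its potential energy. In their model of prion amyloid fibrils, Zhang, Hou, Wang, Wang and Zhang \cite{zhang} describe the van der Waals contacts by the Lennard-Jones (LJ) potential, which in reduced units is
$$V(r)=4\left(r^{-12}-r^{-6}\right). \eqno(1.1)$$
Let $x\in\mathbb{R}^n$, $n=3N$, list the coordinates of $N$ atoms, and let $r_{ij}$ be the distance between atoms $i$ and $j$. The energy is
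$$f(x)=\sum_{i<j}V(r_{ij}), \eqno(1.2)$$
with $f=+\infty$ at collisions, and the problem is
$$\min_{x\in\mathbb{R}^n}f(x). \eqno(1.3)$$

Packages such as Amber and Gromacs offer the limited-memory Broyden-Fletcher-Goldfarb-Shanno (LBFGS) method for problems of this kind. Because quasi-Newton methods may fail without convexity, \cite{zhang} proposes a modified LBFGS method. Its convergence theorem assumes a smooth objective, a bounded level set and a positive definite Hessian at the limit. Eq. 1.2 has none of these properties, since it is singular at collisions and invariant under rigid motions. Two questions are thus left open. Is a modification needed on the LJ energy itself? And does a safeguard ensure convergence on it?\\

We answer both questions positively. Theorem 1, the main result, treats unmodified LBFGS with any memory $m$ and with $N\geq156m+1020$ atoms. From a suitable start and with a long first step, the method accepts unit steps forever under the usual line search constants, while the norm of the force stays above $4$. Theorem 2 shows that an angle test makes the whole sequence of iterates converge.\\

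Section 2 describes the method, the earlier work and the results. Section 3 builds the molecular configuration, and Section 4 concludes. The theorems and their proofs are in the Supplementary Materials.

\section{Methods}
LBFGS was introduced by Nocedal \cite{nocedal}. We use the scaling of Liu and Nocedal \cite{liu}, which is the textbook version \cite[Section 7.2]{nw}. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

\begin{algorithm} {\bf The LBFGS method with memory $m$}
\begin{itemize}
\item[] Step 0: Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. Let $H_0=I$ and $k=0$.
\item[] Step 1: If $g_k=0$, stop. Otherwise let $d_k=-H_kg_k$.
\item[] Step 2: Let $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies the Wolfe conditions
$$f(x_{k+1})\leq f(x_k)+\sigma_1g_k^Ts_k, \eqno(2.1)$$
$$g_{k+1}^Ts_k\geq\sigma_2g_k^Ts_k. \eqno(2.2)$$
For $k\geq1$, take $\lambda_k=1$ whenever it satisfies them.
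\item[] Step 3: Let $k=k+1$ and $\bar m=\min\{k,m\}$. Start from $H=(s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2)I$, and for $j=k-\bar m,\dots,k-1$ update
$$H\leftarrow\Big(I-\frac{s_jy_j^T}{s_j^Ty_j}\Big)H\Big(I-\frac{y_js_j^T}{s_j^Ty_j}\Big)+\frac{s_js_j^T}{s_j^Ty_j}. \eqno(2.3)$$
Call the result $H_k$ and go to Step 1.
\end{itemize}
\end{algorithm}

\noindent The strong Wolfe conditions replace Eq. 2.2 by $|g_{k+1}^Ts_k|\leq\sigma_2|g_k^Ts_k|$. The customary constants are $\sigma_1=10^{-4}$ and $\sigma_2=0.9$.\\

Algorithm 1 converges on smooth uniformly convex functions \cite{liu}. For nonconvex functions, convergence has been proved after modifications. The method of \cite{zhang} follows Li and Fukushima \cite{li} and replaces $y_k$ by $y_k^*=y_k+\|g_k\|s_k$. Mannel \cite{mannel} uses cautious updating.

The counterexamples begin with Powell \cite{powell}. Dai \cite{dai02} and Mascarenhas \cite{masc} showed that the full BFGS method can fail with Wolfe and with exact line searches, respectively. Dai \cite{dai13} later found a polynomial on which it fails with unit steps. Asl and Overton \cite{asl} proved failure for $m=1$ on a nonsmooth convex function. The closest result to ours is that of Diao \cite{diao}, whose smooth examples cover LBFGS with every memory and all strong Wolfe constants, the steps being first local minimizers along the search rays. In these smooth examples the objective is constructed to fit the iterates, so they do not decide what happens on an objective given in advance.\\

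Here the objective is Eq. 1.2, and after the first step there are no choices left. We show that Algorithm 1 can nevertheless produce a bounded sequence with
$$\lambda_k=1\quad\mbox{and}\quad\|g_k\|>4\qquad\mbox{for all }k\geq1, \eqno(2.4)$$
whenever $N\geq156m+1020$, $\sigma_1\leq10^{-3}$ and $\sigma_2\geq0.9$. This range of constants is narrower than in \cite{diao}, but it includes the customary pair. We know of no earlier smooth example, on any objective, in which scaled LBFGS fails for every memory while accepting unit steps.

From \cite{powell} we take the idea of iterates that oscillate along a limit line to which the gradients become orthogonal. We also use the classical reduction of LBFGS to the conjugate gradient method under orthogonality \cite[Section 7.2]{nw}. The new ingredients are a unit-step cycle that persists when the gradients are perturbed, a way to prescribe its energy decrease, and its realization by atoms.

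\section{Results and Discussion}
A line in $\mathbb{R}^n$ is a uniform motion of all the atoms. When two atoms fly past each other at an attractive distance, the energy has a well along the line. At the bottom of the well the force is nonzero, but it is perpendicular to the motion. We arrange many such encounters, so that LBFGS jumps from well to well forever.

\subsection{Material for the Molecular Modeling}
We first describe a reference cycle. At iteration $k$, the number $U_k$ is the position on the line, $\bar h_k$ is the signed length of the step, and $-\bar\varepsilon_k$ is the slope of the energy on departure. The slope on arrival is $\bar p_k\bar\varepsilon_{k-1}$. The vector $G_k$ is the gradient, and $\bar t_k$ is the change in the direction of the line. Lemma 2 will show that these quantities obey the LBFGS recursion.

Put $\theta=2^{1-m}$ and
$$p(\alpha)=\frac{\alpha}{1-\alpha},\qquad \rho(\alpha)=\theta\big(\tfrac12-2\alpha\big)-2(1-\theta)\alpha(1-\alpha),\qquad \chi=\frac{\theta}{2\rho}-p. \eqno(3.1)$$
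We use two arguments, $\alpha_+\in[-8,-7]$ and $\alpha_-=4/9$. The corresponding values satisfy
$$\tfrac78\leq-p_+\leq\tfrac89,\qquad 14.5\leq\rho_+\leq144,\qquad \tfrac78\leq\chi_+\leq\tfrac89+\tfrac1{29},$$
$$p_-=\tfrac45,\qquad \tfrac7{18}\leq-\rho_-\leq\tfrac{40}{81},\qquad \tfrac45\leq-\chi_-\leq\tfrac45+\tfrac97 .$$
Since $(\rho(-8)/\rho(-7))^{12}\geq(16.5/14.5)^{12}>2$, we can choose $\alpha_+$ so that
$$(\rho_+/4)^{12}|\rho_-|=2^{\nu_0}\quad\mbox{for an integer }\nu_0. \eqno(3.2)$$
The bounds above give $21\leq\nu_0\leq61$. Let
$$\nu=m+2,\qquad J=12\nu,\qquad K=J+\nu_0+m\leq13m+85 .$$

Call an integer $k$ {\it special} if $k\equiv\nu,2\nu,\dots,12\nu$ or $k\equiv0\pmod K$. In the first twelve cases $\alpha,p,\rho,\chi$ denote the values with subscript $+$, and in the last case those with subscript $-$. Call the other integers {\it ordinary}. Starting from $\bar h_J=1$ and $\bar\varepsilon_0=1$, define
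$$(\bar p_k,\bar h_k,\bar\varepsilon_k)=\begin{cases}(0,\ \bar h_{k-1}/2,\ \bar\varepsilon_{k-1}),&k\mbox{ ordinary},\\ (p,\ \rho\bar h_{k-m},\ \chi\bar\varepsilon_{k-1}),&k\mbox{ special}.\end{cases} \eqno(3.3)$$
Thus ordinary indices halve the step, twelve special indices lengthen it, and the thirteenth reverses it. We have $\bar\varepsilon_k\bar h_k>0$. With $\tau=\chi_+^{12}|\chi_-|$, Eq. 3.2 gives
$$\bar h_{k+K}=-\bar h_k,\qquad \bar\varepsilon_{k+K}=-\tau\bar\varepsilon_k,\qquad 0.16\leq\tau\leq0.81. \eqno(3.4)$$
Define $U_k$ by $U_{k+1}=U_k+\bar h_k$ and $U_{k+K}=-U_k$.

For special $k$ put
$$\kappa_k=\frac{\theta}{2\rho\chi}\in(0,1),\qquad W_l=-\frac{\alpha(U_l-U_{k-m})+p\,\bar h_{k-1}/2}{\bar h_k}\quad(k-m\leq l<k). \eqno(3.5)$$
For all other indices put $\kappa_k=1$ and $W_l=0$. The changes of direction are
$$\bar t_k=\begin{cases}-\bar\varepsilon_kG_k,&k\mbox{ ordinary},\\ -\kappa_k\bar\varepsilon_kG_k+\sum_{l=k-m}^{k-1}\bar\varepsilon_lW_lG_l,&k\mbox{ special}.\end{cases} \eqno(3.6)$$

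It remains to specify the $G_k$. They are unit vectors of period $2K$. Gradients about half a period apart will be correlated, and these correlations will make the energy decrease. Call the following indices $k\in\{0,\dots,K-1\}$ {\it exceptional}, and give each a partner $k'$:
$$\begin{array}{c|ccccc}
k& j\nu\ \ (0\leq j\leq11)&J&J+1&K-m&K-m+1\ \ (\mbox{if }m\geq2)\\ \hline
k'& j\nu+1&J-1&J+2&K-m-1&K-m-2
\end{array}$$
These partners are distinct and not exceptional. For the remaining $k\in\{0,\dots,K-1\}$ let $k'=k$. We require
$$G_k^TG_{k'+K}=G_{k+K}^TG_{k'}=c_k\qquad(0\leq k<K), \eqno(3.7)$$
where the numbers $|c_k|<1/4$ are supplied by Lemma 1. Call the pairs of indices in Eq. 3.7 {\it linked}. For all other pairs of distinct indices modulo $2K$ the vectors are to be orthogonal. Each index is linked to at most two others. Since $|k-k'|\leq3$,
$$G_i^TG_j=0\qquad\mbox{for }0<|i-j|\leq4m. \eqno(3.8)$$

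\subsection{The New Molecular Model}
Let $L$ be a large length and let $e_1,e_2$ be orthonormal vectors in $\mathbb{R}^3$. Take one {\it track} for each linked pair of indices modulo $2K$. Add tracks belonging to single indices until every index belongs to exactly two tracks. The $j$th track has base point $P=jLe_2$ and carries the following atoms:
\begin{itemize}
\item a {\it projectile} at $P$;
\item a {\it companion} at $P+re_1$, where $r$ is large but $r=o(L)$;
\item for each index $i$ of the track, a {\it target} at $P+La_ie_1+b_iw$, where $w$ is a unit vector perpendicular to $e_1$.
\end{itemize}
On the track of a pair linked by $c_k$, choose the two vectors $w$ with inner product $4c_k$. The number $a_i$ will be close to $U_i-U_1+\bar h_1$, and $b_i$ will be close to $b_*=5/4$. There are $4K$ targets and at most $4K$ tracks, so at most $12K\leq156m+1020$ atoms are used. Any further atoms are put at unused points $jLe_2$. This configuration is $x_0$. All its atoms are identical and free to move.

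At $x_0$ the dominant force is the attraction between each projectile and its companion. So $-g_0$ is nearly parallel to the vector $\bar v$ with components $e_1$ at the projectiles, $-e_1$ at the companions and $0$ elsewhere. On the line $x_0+u\bar v$, at $u=La_i$, two projectiles pass the two targets of index $i$. If $b_i=b_*$, these two pairs contribute the gradient $2V'(b_*)G_i$, where $G_i$ has the component $w/2$ at each of the two targets and $-w/2$ at the corresponding projectile. These unit vectors have exactly the inner products required in Section 3.1, and $2V'(b_*)=4.78\ldots$.

\subsection{Scope of the Example}
The line search inequalities in Theorem 1 are strict. By continuity, for every $T$ there is an open set of starts on which Eq. 2.4 holds for $1\leq k\leq T$. We do not claim that permanent failure occurs on a set of positive measure, or in floating-point arithmetic.

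The first step-size is large and is prescribed. Multiplying $f$ by a constant only rescales that step-size. Hence all step-sizes, including the first, equal one if the depth of the potential well is large enough in the units used. The steps are long and jump over energy barriers, so the example does not apply to codes that impose a small bound on atomic displacements.

\section{Conclusion}
For every memory size and sufficiently many atoms, the usual Wolfe line search and the usual scaling do not guarantee that LBFGS finds a stationary point of the LJ energy. The concern that led to the modification in \cite{zhang} is therefore justified on that paper's own energy. An angle test restores convergence of the iterates from every collision-free start. We leave open whether a fixed small bound on the step length is also a sufficient safeguard.

\section*{Supplementary Materials}
\subsection*{Cited Results (C1)--(C3):}

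\qquad (C1) A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point \cite{tych}.

(C2) If $F$ is real analytic near $\bar x$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla F(x)\|\geq c|F(x)-F(\bar x)|^\vartheta$ near $\bar x$ \cite{loj}.

(C3) If the pairs used in Step 3 satisfy $s_j^Ty_j\geq c\|s_j\|^2$ and $\|y_j\|\leq C\|s_j\|$ with $c>0$, then $\|H_k\|$ and $\|H_k^{-1}\|$ are bounded in terms of $c$, $C$ and $m$ \cite[Lemma 4.1]{mannel}.

\subsection*{Mathematical Proof of Nonconvergence:}

\begin{theorem}
Let $m\geq1$ and $N\geq156m+1020$, and let $f$ be the energy in Eq. 1.2. For every sufficiently large $\lambda_0$ there is a collision-free $x_0$ with the following property. The LBFGS sequence with first step-size $\lambda_0$ and with $\lambda_k=1$ for all $k\geq1$ is well defined, and for all $k\geq0$
$$g_k^Ts_k<0,\qquad f(x_{k+1})<f(x_k)+10^{-3}g_k^Ts_k,\qquad |g_{k+1}^Ts_k|<0.9\,|g_k^Ts_k| .$$
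The sequence is bounded and converges to a cycle of $2K$ configurations, and $\|g_k\|>4$ for all $k\geq1$. In particular, it is a run of Algorithm 1 whenever $\sigma_1\leq10^{-3}$ and $\sigma_2\geq0.9$, and it has no stationary cluster point.
\end{theorem}

The proof uses three lemmas. In the first, $E_k$ is the quantity that will describe the height of $f(x_k)$ above its limit.

\begin{lemma}
Let $\sigma=0.00101$. There are $c_0,\dots,c_{K-1}$ with $|c_k|<1/4$ such that, for all $k$,
$$E_k:=\sum_{j>k}(U_j-U_k)G_k^T\bar t_j=\sigma\sum_{j\geq k}\bar\varepsilon_j\bar h_j . \eqno(5.1)$$
\end{lemma}
{\it Proof.}\quad Both sides are multiplied by $\tau$ when $k$ increases by $K$, so we consider $0\leq k<K$. Let $l^+$ be the first special index after $l$, and put
$$\Phi(k,l)=\bar\varepsilon_l\big[W_l(U_{l^+}-U_k)-\kappa_l(U_l-U_k)\big].$$
Insert Eq. 3.6 into $E_k$ and collect the terms containing $G_l$. Those with $l<k$ vanish by Eq. 3.8. Summing over periods gives
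$$(1-\tau^2)E_k=\sum_{l=k}^{k+2K-1}\Phi(k,l)\,G_k^TG_l .$$
So Eq. 5.1 is the linear system
$$\Phi(k,k)+c_k\Phi(k,k'+K)+c_j\Phi(k,j+K)=T_k:=(1-\tau^2)\,\sigma\sum_{i\geq k}\bar\varepsilon_i\bar h_i , \eqno(5.2)$$
in which the third term is present only when $k=j'$ for an exceptional $j$. We estimate its coefficients.

{\it Positions.} We have $\sum_{0\leq k<J}\bar h_k\leq2\sum_{i\geq1}(4/14.5)^i<0.77$ and $1.99<\sum_{J\leq k<K}\bar h_k<2$. Hence
$$-1.4\leq U_0<\dots<U_J\leq-0.6,\qquad 1-2^{1-i}<U_{J+i}\leq1.4\quad(1\leq i\leq K-J).$$

{\it Right side.} We have $\bar\varepsilon_k\geq\bar\varepsilon_J\geq(7/8)^{12}>0.2$ and $\bar\varepsilon_J\leq1.25\tau$. Moreover
$$\sum_{0\leq k<K}\bar\varepsilon_k\bar h_k\leq2\bar\varepsilon_J\sum_{i\geq0}\Big(\frac4{14.5}\cdot\frac87\Big)^i<3\bar\varepsilon_J .$$
Therefore $0<T_k\leq3\sigma(1+\tau)\bar\varepsilon_J<0.007\tau$.

{\it Weights.} In Eq. 3.5 we have $\bar h_{k-1}=\theta\bar h_{k-m}$ and $0\leq(U_l-U_{k-m})/\bar h_{k-m}\leq2(1-\theta)$. Thus
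$$0\leq W_l\leq\frac{2(1-\theta)|\alpha|+\theta|p|/2}{2(1-\theta)|\alpha|(1-\alpha)+\theta|1/2-2\alpha|}.$$
This gives $W_l\leq1/8$ for $0\leq l<J$ and $W_l\leq1.8$ for $K-m\leq l<K$. For $K-m+2\leq l<K$ we also have $W_l\geq\frac49\cdot\frac32\big/\frac{40}{81}=1.35$.

{\it Constant term.} We have $\Phi(k,k)\geq0$, with equality for special $k$. If $W_k\neq0$, then $U_{k^+}-U_k\leq2\bar h_{k^+-m}$. This is at most $2/14.5$ for $k<J$ and at most $2^{-20}$ for $k>J$. So $\Phi(k,k)\leq\bar\varepsilon_k/58$ for $k<J$, and $\Phi(k,k)<0.007\tau$ for $k>J$.

{\it Coefficient of $c_k$.} For $0\leq k,l<K$,
$$|\Phi(k,l+K)|=\tau\bar\varepsilon_l\,\big|\kappa_l(U_l+U_k)-W_l(U_{l^+}+U_k)\big| . \eqno(5.3)$$
Take $l=k'$, so that $\kappa_l=1$. If $k\leq J$, Eq. 5.3 is at least $\frac78\tau\bar\varepsilon_{k'}|U_{k'}+U_k|\geq1.05\tau\bar\varepsilon_{k'}$. If $k>J$ and $k'<K-m$, then $W_{k'}=0$ and it is at least $\tau\bar\varepsilon_J/2$. If $k=k'\geq K-m+2$, it is at least $0.7U_k\tau\bar\varepsilon_J\geq\tau\bar\varepsilon_J/2$. In every case $|\Phi(k,k'+K)|\geq0.1\tau$.

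{\it Coefficient of $c_j$.} Let $k=j'$ with $j$ exceptional. If $j\leq J$, then $W_j=0$, $\kappa_j<1$ and $\bar\varepsilon_j\leq\bar\varepsilon_k$. Hence
$$\frac{|\Phi(k,j+K)|}{|\Phi(k,k+K)|}\leq\frac{1.4+|U_k|}{1.75|U_k|}<2 .$$
If $j>J$, then $W_k=0$ and $U_k>1/2$. Also, either $W_j=0$, or $W_j\leq1.8$ and $U_K-U_j\leq2^{-20}$. The same ratio is then at most $(1.4+U_k)/(2U_k)<2$.

Now solve Eq. 5.2 first for the exceptional indices, which gives $|c_k|\leq0.07$. For the other indices we then obtain
$$|c_k|\leq\max\Big\{0.07,\ \frac1{58\cdot1.05\cdot0.16}\Big\}+2\cdot0.07<\frac14 .\qquad\blacksquare$$

Next we rewrite Algorithm 1 in variables suited to nearly parallel steps. Suppose that $s_j=Lh_jv_j$, with scalars $h_j$ and vectors $v_j$. Put
$$t_j=v_j-v_{j-1},\qquad \varepsilon_j=-g_j^Tv_j,\qquad p_j\varepsilon_{j-1}=g_j^Tv_{j-1}. \eqno(5.4)$$
For $j\leq i$ we then have $s_j^Tg_i=LS_{ji}$ and $s_j^Ty_i=LR_{ji}$, where
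$$S_{jj}=-h_j\varepsilon_j,\qquad S_{ji}=h_j\Big(p_i\varepsilon_{i-1}-\sum_{j<l<i}g_i^Tt_l\Big)\ \ (j<i),\qquad R_{ji}=S_{j,i+1}-S_{ji}.$$
In particular $R_{jj}=h_j\varepsilon_j(1+p_{j+1})$. At iteration $k$, let the indices $i,j$ range over $k-\bar m,\dots,k-1$. The two-loop recursion for Eq. 2.3 \cite[Algorithm 7.4]{nw} reads
$$\begin{aligned}
\gamma&=R_{k-1,k-1}/\|y_{k-1}\|^2,&\quad \alpha_j&=\Big(S_{jk}-\sum_{i>j}\alpha_iR_{ji}\Big)\Big/R_{jj},\\
q&=g_k-\sum_j\alpha_jy_j,& \mu_j&=\alpha_j-\Big(\gamma y_j^Tq+\sum_{i<j}\mu_iR_{ij}\Big)\Big/R_{jj},
\end{aligned} \eqno(5.5)$$
and $d_k=-L(\gamma q+\sum_j\mu_jh_jv_j)$. Put $A_l=\sum_{j<l}\mu_jh_j$. Summation by parts shows that the first two of the equations
$$h_k=-A_k,\qquad h_kt_k=-\gamma q+\sum_{k-\bar m<l<k}A_lt_l,\qquad \varepsilon_k=-p_k\varepsilon_{k-1}-g_k^Tt_k \eqno(5.6)$$
imply $d_k=s_k$, that is, $\lambda_k=1$. The third follows from Eq. 5.4.

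We now regard Eqs. 5.5--5.6 as a recursion in its own right. Its {\it inputs} are arbitrary vectors $g_k$, scalars $h_k$ and a number $\varepsilon_0>0$. For $k=1,2,\dots$, the three equations of Eq. 5.6 are solved for $p_k$, $t_k$ and $\varepsilon_k$. The recursion is homogeneous in $(t,\varepsilon)$, so we record its output as
$$Z_k=(p_k,\ t_k/\varepsilon_{k-1},\ \varepsilon_k/\varepsilon_{k-1}).$$
Let $\bar Z_k$ be the same triple for the reference cycle. The {\it reference inputs} are $g_0=0$, $h_0=\bar h_1$, and $g_k=G_k$, $h_k=\bar h_k$ for $k\geq1$.

\begin{lemma}
For the reference inputs, $Z_k=\bar Z_k$ solves the recursion, and $\partial A_k/\partial p_k\neq0$ for every $k\geq1$.
\end{lemma}
{\it Proof.}\quad Take $\varepsilon_0=1$ and use induction on $k$. Eqs. 3.6 and 3.8 give $G_i^T\bar t_l=0$ for $l<i\leq l+m$. So $S_{ji}=h_jp_i\varepsilon_{i-1}$ for $k-\bar m\leq j<i\leq k$.

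{\it Ordinary $k$.} With $p_k=0$, all $\alpha_j$ vanish and $q=G_k$. Since $y_j^TG_k=0$ for $j<k-1$, we get $\mu_j=0$ for those $j$, and $\mu_{k-1}=-1/\|y_{k-1}\|^2$. Here $\|y_{k-1}\|^2$ is $1$ for $k=1$ and $2$ otherwise. Hence $-A_k=h_k$, $t_k=-\varepsilon_{k-1}G_k$ and $\varepsilon_k=\varepsilon_{k-1}$.

To find the derivative, let $p_k$ vary and work in $\mathbb{R}\times\mathbb{R}^n$ with
$${\bf s}_j=h_j\Big(1,-\sum_{j<l<k}t_l\Big),\quad {\bf g}_j=\Big(-\varepsilon_j+\sum_{j<l<k}g_j^Tt_l,\ g_j\Big)\ \ (j<k),\quad {\bf g}_k=(p_k\varepsilon_{k-1},G_k).$$
Then ${\bf s}_j^T{\bf g}_i=S_{ji}$ for $j\leq i$. So $A_k$ is the first coordinate of ${\bf H}{\bf g}_k$, where ${\bf H}$ is obtained from ${\rm diag}(0,\gamma I)$ by Eq. 2.3 with these vectors. The computation just made shows that ${\bf H}(0,G_k)$ has first coordinate $-h_k$. Therefore
$$A_k=-h_k+p_k\varepsilon_{k-1}{\bf H}_{11}.$$
All $R_{jj}$ are positive, so the updates preserve positive semidefiniteness and ${\bf H}_{11}\geq h_{k-1}^2/R_{k-1,k-1}>0$. The derivative at $p_k=0$ is thus nonzero.

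{\it Special $k$.} Let $p_k=p>-1$ be arbitrary, and put $\alpha=p/(1+p)$, $h=h_{k-1}$ and $\varepsilon=\varepsilon_{k-1}$. The indices $k-m,\dots,k-1$ are ordinary. So $S_{jj}=-\varepsilon h_j$, $S_{ji}=0$ for $j<i<k$, and $S_{jk}=p\varepsilon h_j$. The first loop gives $\alpha_j=\alpha$ for every $j$, and hence
$$q=(1-\alpha)G_k+\alpha G_{k-m},\qquad \gamma q=\tfrac12\varepsilon h\,(G_k+pG_{k-m}).$$
Put $B_l=\alpha(U_l-U_{k-m})+ph/2$. The second loop gives $A_l=B_l$ for $k-m<l<k$, and
$$A_k=(1-\alpha)B_{k-1}+\alpha h-\tfrac12(1-\alpha)h=-\rho(\alpha)h_{k-m}.$$
This also holds for $m=1$. The last equality uses $h=\theta h_{k-m}$ and $U_{k-1}-U_{k-m}=2(1-\theta)h_{k-m}$. At $\alpha=\alpha_\pm$, Eq. 5.6 now yields exactly Eqs. 3.3 and 3.6. Finally, $\rho'(\alpha)=-2+4(1-\theta)\alpha<0$ for $\alpha<1/2$. $\hfill\blacksquare$\\

The true LJ gradients differ from the $G_k$ by errors that need not tend to zero. The next lemma shows that such errors do not accumulate.

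\begin{lemma}
There are $C,\eta_0>0$ with the following property. Let $\eta\leq\eta_0$, and let every $g_k$ and $h_k$ be within $\eta$ of its reference value. Then the recursion has a solution with $\|Z_k-\bar Z_k\|\leq C\eta$ for all $k\geq1$. Each $Z_k$ depends continuously on the inputs of index at most $k$.
\end{lemma}
{\it Proof.}\quad By Lemma 2 and the implicit function theorem, near the reference values $Z_k$ is a smooth function $\Psi_k$ of the $Z_l$ with $k-\bar m<l<k$ and of the inputs of index $k-\bar m,\dots,k$. By periodicity there are only finitely many different maps $\Psi_k$.

Keep the inputs at their reference values. Fix $k_0\geq4m$ and perturb the $Z_l$ with $k_0-m<l<k_0$. Let a dot denote the resulting first-order variation. We claim that $\dot Z_k=0$ for all $k\geq k_0+3m$.

Differentiate the second equation of Eq. 5.6. The vectors $q$, $\dot q$ and $\bar t_l$ lie in the span of $G_{k-2m},\dots,G_k$. At an ordinary index the reference coefficients $A_l$, $l<k$, are zero. So $\dot t_k$ lies in this span for every ordinary $k\geq k_0$. At a special index $k\geq k_0+m$, the $l$ in the sum are ordinary, so $\dot t_k$ lies in the span of $G_{k-3m},\dots,G_k$. By Eq. 3.8,
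$$G_k^T\dot t_l=0\qquad\mbox{for }k\geq k_0+2m\mbox{ and }k-m<l<k. \eqno(5.7)$$
For ordinary $k$, the computation of $Z_k$ in Lemma 2 used only one property of the earlier outputs, namely $G_k^Tt_l=0$ for $k-m<l<k$. Thus $\Psi_k$ is constant on the linear subspace defined by these equations. By Eq. 5.7, $\dot Z_k=0$ for ordinary $k\geq k_0+2m$. For special $k\geq k_0+3m$, all the arguments of $\Psi_k$ then have zero variation. This proves the claim.

Now allow the inputs to vary, and let $\Delta_k$ be the largest value of $\|Z_l-\bar Z_l\|$ over $k-m<l<k$ (zero if $m=1$). By the claim and Taylor's theorem,
$$\Delta_{k_0+4m}\leq C_1(\Delta_{k_0}^2+\eta)$$
whenever $\Delta_{k_0}$ and $\eta$ are small, with $C_1$ independent of $k_0$. Enlarging $C_1$, the intermediate deviations are at most $C_1(\Delta_{k_0}+\eta)$, and the first $4m$ deviations are at most $C_1\eta$. For small $\eta$, induction gives $\Delta_{4mj}\leq2C_1\eta$ for all $j\geq1$, and the lemma follows. $\hfill\blacksquare$\\

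\noindent{\it Proof of Theorem 1.}\quad Divide $V$ and $f$ by $2V'(b_*)$ and multiply $\lambda_0$ by this number. The iterates and the line search inequalities do not change. So we may assume that $2V'(b_*)=1$, and we write $\lambda_0=L^4$. We fix a small $\eta>0$ first and let $L$ be large afterwards. The constants in $O(\eta)$ below depend on neither $\eta$ nor $L$.

Choose the $2K$-periodic numbers $a_i$ within $\eta/4$ of $U_i-U_1+\bar h_1$, in such a way that $|a_1|,\dots,|a_{2K}|$ are distinct and nonzero.

{\it The wells.} Let $x_0$ be as in Section 3.2, with $r=O(L^{3/7})$ and $|b_i-b_*|\leq\beta$, where $\beta\in(0,0.1)$ is small. Call an affine map $\ell:\mathbb{R}\to\mathbb{R}^n$ {\it admissible} if $\|\ell(u)-x_0-u\bar v\|\leq1/L$ for $|u|\leq3L$. Consider the configuration $\ell(La_i+z)$, $|z|\leq\beta$. By the choice of the $a_i$, all its distances are of order $L$, except for the two projectile--target pairs of index $i$. Hence, uniformly as $L\to\infty$,
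$$f(\ell(La_i+z))=2V\Big(\sqrt{z^2+b_i^2}\Big)+o(1), \eqno(5.8)$$
together with two derivatives in $z$. At $z=0$ the main term has derivative $0$ and second derivative $2V'(b_i)/b_i>0$. Choose $\beta$ small, depending on $\eta$, and then $L$ large. The function in Eq. 5.8 is then uniformly strongly convex on $|z|\leq\beta$ and has an interior minimum, whose value we call $F_i(\ell)$. Moreover
$$\|\nabla f(\ell(La_i+z))-G_i\|\leq\eta\qquad(|z|\leq\beta). \eqno(5.9)$$

{\it The fixed point problem.} Let $\mathcal K$ be the set of all families $(g_k,z_k)_{k\geq1}$, $(b_i)_{i\bmod2K}$ with
$$\|g_k-G_k\|\leq\eta,\qquad |z_k|\leq\beta,\qquad |b_i-b_*|\leq\beta .$$
It is convex, and compact in the product topology. Given an element of $\mathcal K$, put $u_0=0$, $u_k=La_k+z_k$ for $k\geq1$, and $h_k=(u_{k+1}-u_k)/L$. Let $r=O(L^{3/7})$ be the large root of $V'(r)=h_0L^{-3}$. This determines $x_0$. Set
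$$g_0=\nabla f(x_0)=-h_0L^{-3}\bar v+O(L^{-7}),\qquad v_0=-L^3g_0/h_0,\qquad \varepsilon_0=-g_0^Tv_0 .$$
Then $v_0=\bar v+O(L^{-4})$ and $0<\varepsilon_0=O(L^{-3})$.

Lemma 3 applies to these inputs and yields $p_k,t_k,\varepsilon_k$. For small $\eta$ we have $\varepsilon_kh_k>0$, $|p_k|<0.9$ and $|\varepsilon_{k+K}|\leq0.9|\varepsilon_k|$. In particular $\sum_k(|\varepsilon_k|+\|t_k\|)=O(L^{-3})$. Define
$$\ell_0(u)=x_0+uv_0,\qquad \ell_k(u)=\ell_{k-1}(u)+(u-u_k)t_k .$$
All these lines are admissible. They converge, uniformly over $\mathcal K$, to an admissible line $\ell_\infty$.

Define a new element of $\mathcal K$ as follows. Let $\tilde z_k$ be the unique point of $[-\beta,\beta]$ at which $z\mapsto f(\ell_{k-1}(La_k+z))$ has derivative $p_k\varepsilon_{k-1}$. It exists by Eq. 5.8. Let
$$\tilde g_k=\nabla f(\ell_{k-1}(La_k+\tilde z_k)),\qquad 2V(\tilde b_i)=2V(b_*)+2V(b_i)-F_i(\ell_\infty).$$
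By Eq. 5.9, $\|\tilde g_k-G_k\|\leq\eta$. The right side of the last equation is $2V(b_*)+o(1)$, and $V$ is strictly increasing on $[b_*-\beta,b_*+\beta]$. So there is a unique solution $\tilde b_i$ in that interval. Each $\tilde z_k$ and $\tilde g_k$ depends continuously on finitely many coordinates. Each $\tilde b_i$ is continuous because the lines converge uniformly. By (C1) this map has a fixed point, which we use from now on.

{\it The iterates.} Put $x_k=\ell_{k-1}(u_k)=\ell_k(u_k)$ and $v_k=v_0+t_1+\dots+t_k$. At the fixed point $g_k=\nabla f(x_k)$, $s_k=Lh_kv_k$, and Eq. 5.4 holds. Also $s_0=-L^4g_0$, and Eq. 5.6 gives $d_k=s_k$ for $k\geq1$. So $(x_k)$ is the LBFGS sequence with the required step-sizes. Furthermore
$$g_k^Ts_k=-L\varepsilon_kh_k<0,\qquad |g_{k+1}^Ts_k|=|p_{k+1}|\,|g_k^Ts_k|<0.9\,|g_k^Ts_k| .$$
Since $\varepsilon_k\to0$, the iterates with $k\equiv i\pmod{2K}$ converge to the minimizer of the $i$th well on $\ell_\infty$. By Eq. 5.9, $\|g_k\|\geq1-\eta$ for $k\geq1$, which exceeds $4$ in the original units.

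{\it Sufficient decrease.} At the fixed point, $F_i(\ell_\infty)=f^*:=2V(b_*)<0$ for every $i$. For $k=0$ the required inequality holds because $f(x_0)=o(1)$, $f(x_1)=f^*+o(1)$ and $g_0^Ts_0=O(L^{-2})$.

Let $k\geq1$. Strong convexity gives $f(x_k)=F_k(\ell_{k-1})+O(\varepsilon_{k-1}^2)$. The lines between $\ell_{j-1}$ and $\ell_j$ are admissible. Along this family, the derivative of $F_k$ is $(u-u_j)\nabla f(\ell(u))^Tt_j$, evaluated at the minimizing $u$. By Eq. 5.9,
$$F_k(\ell_{j-1})-F_k(\ell_j)=L\big[(U_j-U_k)G_k^Tt_j+O(\eta)\|t_j\|\big].$$
For $j\geq k$, the vector $t_j/\varepsilon_k$ is a product of at most $j-k+2$ factors, each with relative error $O(\eta)$ by Lemma 3. Its reference value decays geometrically in $j-k$. Hence $\sum_{j\geq k}\|t_j/\varepsilon_k-\bar t_j/\bar\varepsilon_k\|=O(\eta)$, uniformly in $k$. Summing over $j\geq k$, we obtain
$$f(x_k)-f^*=L|\varepsilon_k|\big(E_k/|\bar\varepsilon_k|+O(\eta)\big).$$
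Lemma 1 gives $E_k-E_{k+1}=\sigma\bar\varepsilon_k\bar h_k$. Therefore, uniformly in $k\geq1$,
$$f(x_k)-f(x_{k+1})=(\sigma+O(\eta))\,L\varepsilon_kh_k=(\sigma+O(\eta))\,|g_k^Ts_k| .$$
Since $\sigma>10^{-3}$, a small enough $\eta$ completes the proof. $\hfill\blacksquare$

\subsection*{Mathematical Proof of Convergence with a Safeguard:}

For analytic objectives, Absil, Mahony and Andrews \cite{absil} showed that descent sequences with an angle condition either converge or go to infinity. We follow their argument, and use the attractive tail of $V$ to exclude the second alternative.

\begin{theorem}
Let $f$ be the energy in Eq. 1.2, with $N\geq2$, and let $f(x_0)<\infty$. Let $(x_k)$ be an infinite sequence of descent steps satisfying Eqs. 2.1--2.2 with any $0<\sigma_1<\sigma_2<1$.

(a) If $-g_k^Ts_k\geq\delta\|g_k\|\|s_k\|$ for some $\delta>0$ and all $k$, then $\sum_k\|s_k\|<\infty$, and $x_k$ converges to a collision-free stationary point. This applies to Algorithm 1 if $d_k$ is replaced by $-g_k$ whenever it fails this test with a fixed $\delta\in(0,1)$.

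(b) If the sequence is generated by Algorithm 1 with $y_k^*=y_k+\|g_k\|s_k$ in place of $y_k$, then $\liminf_k\|g_k\|=0$.
\end{theorem}
{\it Proof.}\quad Since $V\geq-1$, the values $f_k=f(x_k)$ decrease strictly to a finite limit $f^*$. For the same reason, all distances between atoms stay above some $r_0>0$.

(a) We claim that for some $\vartheta\in(0,1)$ and all large $k$,
$$\|g_k\|\geq(f_k-f^*)^\vartheta . \eqno(5.10)$$
Otherwise there is a subsequence with $\|g_{k_j}\|<(f_{k_j}-f^*)^{1-1/j}$. Pass to a further subsequence on which each difference of two atomic positions either converges or tends to infinity in norm. This divides the atoms into clusters. Write $f=F-Q$, where $F$ is the sum of the terms inside clusters. For large $r$ we have $V(r)<0$ and $|V'(r)|\leq|V(r)|$. So along the subsequence, eventually $Q\geq0$ and $\|\nabla Q\|\leq\sqrt2\,Q$, and $Q\to0$.

Translating the clusters separately changes neither $F$ nor $\nabla F$. After such translations the subsequence converges to a point at which $F$ is analytic and equals $f^*$. Put $\Delta=F-f^*=(f-f^*)+Q$. Then $\Delta\geq Q$ and $\Delta\to0$. By (C2) there are $c>0$ and $\vartheta_0\in(0,1)$ such that, far enough along the subsequence,
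$$\|\nabla f\|\geq c\Delta^{\vartheta_0}-\sqrt2\,\Delta\geq\tfrac c2\Delta^{\vartheta_0}\geq\tfrac c2(f-f^*)^{\vartheta_0}.$$
This contradicts the choice of the subsequence and proves Eq. 5.10.

By concavity, Eq. 2.1 and Eq. 5.10, for large $k$,
$$(f_k-f^*)^{1-\vartheta}-(f_{k+1}-f^*)^{1-\vartheta}\geq(1-\vartheta)\frac{f_k-f_{k+1}}{(f_k-f^*)^\vartheta}\geq(1-\vartheta)\sigma_1\delta\|s_k\| .$$
So $\sum\|s_k\|<\infty$, and $x_k$ converges to a collision-free point. Eq. 2.2 gives $(1-\sigma_2)\delta\|g_k\|\leq\|g_{k+1}-g_k\|\to0$, so this point is stationary.

(b) We adapt the argument of \cite{li,zhang}. The first and second derivatives of $f$ are bounded wherever all distances are at least $r_0/2$. Hence $\|y_k^*\|\leq C\|s_k\|$: use the mean value theorem if $\|s_k\|\leq r_0/4$, and the bound on the gradient otherwise. Suppose that $\|g_k\|\geq c>0$ for all $k$. Eq. 2.2 then gives $s_k^Ty_k^*\geq c\|s_k\|^2$. By (C3) the angle condition of (a) holds. So $g_k\to0$, a contradiction. $\hfill\blacksquare$

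\end{document}
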